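# The Capture Radius of Template Optimization on Stationary Signal Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Template optimization (TpopT; Yan et al., 2023) replaces a dense bank of matched filters by gradient descent from several initial points. Its cost depends on the distance from which one run finds the signal. On a $d$-dimensional manifold of curvature $\kappa$, the known guarantee is $1/\kappa$. We determine how far this radius can be improved in high dimension for stationary (translation-invariant) signal families, when a small fraction of initial points may fail.

Let $\sigma$ be the noise level and $\nu=\sigma\kappa\sqrt d$. As $d\to\infty$ and then $\nu\to0$, plain gradient descent succeeds from radius $(1-o(1))\sqrt{6\log(1/\nu)}/\kappa$ on every stationary family. For $\kappa\ge\sqrt3$ the constant 6 is optimal among all methods that take $\mathrm{poly}(d)$ adaptive inner products with the observation. These include smoothed and trained TpopT of polynomial size. Without noise, gradient descent succeeds from radius of order $\sqrt{\log d}/\kappa$ on every stationary family. For $\kappa\ge\sqrt5$, an example in ambient dimension $O(d^5\log(d\kappa))$ shows that this order is optimal, even with Gaussian smoothing and step sizes up to $d/2$.

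## 1 Introduction

Many estimation tasks ask for the member of a signal manifold that best matches a noisy observation. Matched filtering answers by enumeration. Yan et al. (2023) showed that Riemannian gradient descent can replace the fine part of this enumeration, because it converges from any point within $1/\kappa$ of the truth. The coarse part remains: the initial points must cover the manifold at radius $1/\kappa$, which takes exponentially many of them.

In their experiments, smoothing made a single initialization enough, and training improved the method further. They raised the possibility that smoothing breaks the curse of dimensionality, and left its analysis open.

This paper asks how much of the manifold one run can capture. We work with stationary families, whose correlations depend only on parameter differences. Examples are the translates of a pattern and waveforms whose phase is linear in the parameters, such as post-Newtonian chirps of fixed amplitude in chirp-time coordinates (Owen, 1996). Our contributions, all for large $d$, are the following.

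- **A larger basin for the original algorithm.** On every stationary family, gradient descent converges from almost all of a ball of radius $\sqrt{\frac15\log\min(d,1/\nu)}/\kappa$ when $\nu$ is small. For fixed small $\nu$ and $d\to\infty$, the constant $\frac15$ improves to nearly 6.
- **A limit on smoothing.** We construct a family on which radial smoothing only rescales the gradient. Gaussian-smoothed descent with steps up to $d/2$ is trapped at distance $7\sqrt{\log d}/\kappa$, even without noise.
- **A sharp limit on training.** For small $\nu\ge1/\mathrm{poly}(d)$, no method with polynomially many adaptive filters per run improves the constant 6 in the worst case.

Earlier basin estimates for translation-invariant models use local convexity or contraction near the truth (Traonmilin & Aujol, 2018; Ferreira Da Costa & Chi, 2022; Kalra et al., 2026). Our balls can contain other critical points, so those arguments do not apply. Groisman (2026) shows, for a particular oscillator model, that a basin extends much farther in typical directions than in the worst one. Wang et al. (2025) escape local minima through stored shortcuts, at a cost that depends on the manifold.

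Lower bounds for adaptive linear measurements are known for sparse vectors (Arias-Castro et al., 2011; Price & Woodruff, 2012). Counting initializations requires a finer estimate, accurate at success probabilities as small as $d^{-d/2}$.

## 2 Problem Formulation and Methods

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The volume of a ball of radius $\Delta$ in $\mathbb R^d$ is $V(\Delta)$. We observe
$$x=s(\xi_\natural)+z,\qquad z\sim\mathcal N(0,\sigma^2I_D).$$

**Stationary Families.** A map $s:\mathbb R^d\to\mathbb S^{D-1}$ is *stationary* if
$$\langle s(\xi),s(\xi')\rangle=\int\cos\langle\omega,\xi-\xi'\rangle\,d\mu_s(\omega),\qquad \int\omega\omega^\top d\mu_s=I,$$
for a finitely supported probability measure $\mu_s$. Any such measure, with atoms $\omega_j$ and weights $p_j$, is realized by $s(\xi)=(\sqrt{p_j}\,e^{i\langle\omega_j,\xi\rangle})_j$. The second condition is a choice of coordinates, and it makes $s$ a local isometry.

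Geodesics are images of lines. The extrinsic geodesic curvature of Yan et al. is therefore at most $\kappa$ exactly when
$$\int\langle\omega,u\rangle^4\,d\mu_s\le\kappa^2\quad\text{for all unit vectors }u.$$
We assume nothing else about $\mu_s$ or $D$. Set
$$\nu=\sigma\kappa\sqrt d,\qquad \Delta_\star=\frac{\sqrt{6\log(1/\nu)}}{\kappa}.$$
The weaker of the two noise conditions in Yan et al. (2023, Theorem 1) is $\nu\le c$.

**Gradient Descent and Smoothing.** In these coordinates, Riemannian gradient descent is
$$\xi^{k+1}=\xi^k+\alpha\,\nabla s(\xi^k)^\top x.\tag{1}$$
Its smoothed version convolves the Jacobian with probability kernels $\Theta_k$:
$$\xi^{k+1}=\xi^k+\alpha_k\,(\Theta_k*\nabla s)(\xi^k)^\top x.\tag{2}$$

**Trained Methods.** An *$m$-filter procedure* is a randomized algorithm that knows $s$ and $\sigma$, computes $m$ inner products $\langle v_i,x\rangle$, and outputs $\hat\xi$. Each $v_i$ may depend on the earlier answers. Storage and all other computation are free.

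One run of trainable TpopT with $K$ layers and $q$ interpolation neighbors is a $Kdq$-filter procedure. This holds for any embedding, smoothing kernels and learned weights.

## 3 Theory: Gradient Descent beyond the $1/\kappa$ Ball

A guarantee for every initial point cannot go much beyond $1/\kappa$. A product of circles of radius $1/\kappa$ has a critical point at distance $\pi/\kappa$ from the truth. The number of random initializations, however, depends only on the volume of the basin.

**Theorem 1.** *Let $s$ be stationary with curvature at most $\kappa$, and run (1) with $\alpha\in[\frac1{64},1]$. Suppose that $\xi^0-\xi_\natural$ is independent of $z$, has a rotation-invariant law, and has length at most $\Delta$. Consider the event*
$$|\xi^k-\xi_\natural|\le\kappa^{-1}(1-\alpha/2)^{k-T}+8\sigma\sqrt d\quad\text{for all }k\ge T.\tag{3}$$

*(a) For every $\varepsilon\in(0,1)$ there is $\nu_0>0$ with the following property. Fix $\nu\in(0,\nu_0]$, and let $\Delta=(1-\varepsilon)\Delta_\star$ and $T=\lceil1/\nu\rceil$. Then the probability of (3) tends to 1 as $d\to\infty$, uniformly in $s$, $\kappa$ and $D$.*

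*(b) Let $d$ exceed a numerical constant, let $0\le\nu\le10^{-4}$, and let*
$$\Delta=\kappa^{-1}\sqrt{\tfrac15\log\min(d,1/\nu)},\qquad T=\lceil d^{1/9}\rceil.$$
*Then (3) holds with probability at least $1-e^{-d^{1/3}}$.*

**Interpretation: The Gaussian Landscape Is Extremal.** Take a Gaussian correlation function with curvature $\kappa$. At distance $R/\kappa$ its gradient has size $Re^{-R^2/6}/\kappa$, while the noise gradient has size $\nu/\kappa$. The two balance near $\Delta_\star$. Part (a) says that no stationary family does asymptotically worse, however irregular or anisotropic its spectrum.

**Proof Ideas.** If the projections $\langle\omega,\xi^k-\xi_\natural\rangle$ are nearly Gaussian, averaging replaces each oscillating cosine by a positive number. The gradient then behaves like a positive definite matrix applied to the error. The same mechanism underlies Schoenberg's (1938) theorem on radial positive definite functions. The constant comes from averaging the curvature bound over directions, as in Petrunin (2023).

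The main work is to show that the iterates stay nearly Gaussian. For (a) we combine Gaussian conditioning, in the manner of Bolthausen (2014), with Chatterjee's (2009) second-order Poincaré argument. For (b) the number of steps grows with $d$, so errors could be amplified. We show that the Hessian is close to a positive definite matrix minus a low-rank term. The low-rank term only changes the covariance of the approximating Gaussian vector, and we take a union bound over all such changes.

## 4 Limits of Smoothing

In Theorem 1(b), the radius stops growing once $\nu\le1/d$. The next example shows that a ceiling of this order is unavoidable for (1), and for (2) with Gaussian kernels.

**Theorem 2.** *Let $d$ exceed a numerical constant and let $\kappa\ge\sqrt5$. There is a stationary family with curvature at most $\kappa$ and $D=O(d^5\log(d\kappa))$ with the following properties.*

*For every radial probability kernel $\Theta$, the smoothed Jacobian $\Theta*\nabla s$ is a constant multiple of $\nabla s$.*

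*Run (2) with $0\le\alpha_k\le d/2$ and radial kernels with nonnegative Fourier transforms, such as Gaussians of any widths or the point mass at 0. If $|z|\le d^{-2}/\kappa$ and*
$$7\sqrt{\log d}/\kappa\le|\xi^0-\xi_\natural|\le d,$$
*then $|\xi^k-\xi^0|\le15/\kappa$ for all $k$.*

**Proof Ideas.** All nonzero frequencies have the same length, so a radial kernel cannot favor any of them. Most of the weight produces a nearly Gaussian peak. The rest produces a shallow grid of traps, which dominates away from the peak.

## 5 Limits of Training

Training can replace gradients by arbitrary filters. In the presence of noise, this does not improve the worst-case radius to leading order.

**Theorem 3.** *For every $p\ge1$ and $\varepsilon>0$ there are $\nu_0>0$ and $d_0$ with the following property. For $d\ge d_0$ and $\kappa\ge\sqrt3$, there is a stationary family with curvature at most $\kappa$ such that, if $d^{-p}\le\nu\le\nu_0$ and $\xi_\natural$ is uniform on $[0,1]^d$, every procedure with at most $d^p$ filters satisfies*
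$$\mathbb P\big(|\hat\xi-\xi_\natural|\le1/\kappa\big)\le V\big((1+\varepsilon)\Delta_\star\big).$$

A procedure can add noise to its own observation, so the bound at $\nu_0$ persists for larger $\nu$. In particular, at constant $\nu$ the radius $1/\kappa$ of Yan et al. is optimal up to a constant factor.

Theorem 1(a) matches Theorem 3 when $d$ is large in terms of $\nu$. One trained layer matches it over an explicit range.

**Proposition 4.** *For every $\varepsilon\in(0,1)$ there is $\nu_0>0$ with the following property. Let $s$ be stationary with curvature at most $\kappa$, and let $d^{-1/2}\le\nu\le\nu_0$. Let $\xi^0$ be independent of $z$ and uniform in the ball of radius $(1-\varepsilon)\Delta_\star$ about $\xi_\natural$. There is a $d\times d$ matrix $P$, depending only on $s,\kappa,\nu,\varepsilon$, such that $\xi^0+P\nabla s(\xi^0)^\top x$ lies within $1/\kappa$ of $\xi_\natural$ with probability at least $1-\varepsilon$.*

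**Implications on Complexity.** Let $\xi_\natural$ be uniform on $[0,1]^d$. Let $n_{\rm init}$ be the number of separate polynomial-size runs needed, on the worst stationary family, for some run to end within $1/\kappa$ of $\xi_\natural$ with probability $\frac12$.

Draw $\lceil5(1+2\Delta)^d/V(\Delta)\rceil$ initial points uniformly from $[-\Delta,1+\Delta]^d$. With probability at least $1-e^{-5}$, one lands within $\Delta$ of the truth, and Theorem 1 applies to the first that does. Conversely, Theorem 3 and a union bound give $n_{\rm init}\ge1/(2V((1+\varepsilon)\Delta_\star))$. Since $V(\Delta)^{1/d}\sim\Delta\sqrt{2\pi e/d}$, we obtain
$$n_{\rm init}^{1/d}=(1+o(1))\,\kappa\sqrt{\frac{d}{12\pi e\log(1/\nu)}}$$
as $d\to\infty$ and then $\nu\to0$, provided $\Delta_\star\to0$.

Compared with covering at radius $1/\kappa$, the saving is a factor $((6+o(1))\log(1/\nu))^{d/2}$. In this limit, plain gradient descent attains the saving, and neither smoothing nor training improves its base.

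## 6 Discussion and Limitations

For stationary families of large dimension, the curvature bound yields a basin much larger than the $1/\kappa$ ball. The worst-case number of separate runs nevertheless remains superexponential in $d$. An explanation of success from a single initialization must therefore use more than curvature.

Theorem 1 requires stationarity. The two lower bounds apply to any class of manifolds that contains our examples. All results are asymptotic, and they give no numerical prediction for the experiments of Yan et al. at $d=2,3$. We do not identify the sharp constant in the noiseless regime.

Theorem 2 concerns smoothing in the isometric coordinates. Theorem 3 allows any coordinates, but its ambient dimension is superpolynomial. This is unavoidable, since $D$ filters reveal all of $x$. Finally, our count of runs does not cover algorithms that pool the measurements of exponentially many runs.

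---

## A Overview

Sections B and C prove the two parts of Theorem 1. Sections D, E and F prove Theorem 2, Theorem 3 and Proposition 4. We use Gaussian concentration, the Gaussian Poincaré inequality and the Sudakov–Fernique inequality in their standard forms. The letter $g$ denotes a standard Gaussian vector.

**Normalization for Sections B, C and F.** Put $\theta=\kappa(\xi-\xi_\natural)$ and $R=\kappa\Delta$. Let $\mu$ be $\kappa^2$ times the image of $\mu_s$ under $\omega\mapsto\omega/\kappa$. Then $\int\omega\omega^\top d\mu=I$ and $\int\langle\omega,u\rangle^4d\mu\le|u|^4$. By Hölder's inequality,
$$\int\prod_{i=1}^j|\langle\omega,u_i\rangle|\,d\mu\le\prod_{i=1}^j|u_i|\quad(j=2,3,4),\qquad\int|\omega|^2d\mu=d,\qquad\int|\omega|^4d\mu\le d^2.\tag{4}$$

Let $F(\theta)=\int(1-\cos\langle\omega,\theta\rangle)\,d\mu$ and $H=\nabla^2F$. By (4), the derivatives of $F$ of orders 2, 3 and 4 have norm at most 1 as multilinear forms. Iteration (1) becomes
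$$\theta_{k+1}=\theta_k-\alpha\nabla F(\theta_k)+\alpha\zeta(\theta_k).$$
Here $\zeta(\theta)=\kappa\nabla s(\xi)^\top z$ is a centered Gaussian field with
$$\mathbb E\,\zeta(\theta)\zeta(\theta')^\top=\frac{\nu^2}{d}H(\theta-\theta').$$
In Sections B and C we condition on $|\theta_0|=\rho_0\le R$ and write $\theta_0=\rho_0\,g/|g|$.

**Reduction to the unit ball.** For $|\theta|\le1$, the inequality $\cos t\ge1-t^2/2$ and (4) give $\frac12I\preceq H(\theta)\preceq I$. On the event of Lemma 5(i) with $\rho=1$, it follows that
$$|\theta_k|\le1\quad\Longrightarrow\quad|\theta_{k+1}|\le(1-\alpha/2)|\theta_k|+4\alpha\nu\le1.$$
To prove (3), it therefore suffices to reach the unit ball by time $T$.

### A.1 Supporting Lemma

**Lemma 5.** *Let $0<\delta\le1\le\rho$. Each of the following holds with probability at least $1-e^{-d/2}$, with $C$ a numerical constant.*

*(i) $|\zeta(\theta)|\le4\rho\nu$ whenever $|\theta|\le\rho$.*

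*(ii) $|\zeta(\theta)-\zeta(\theta')|\le C\nu\delta\sqrt{\log(3\rho/\delta)}$ whenever $|\theta|\le\rho$ and $|\theta-\theta'|\le\delta$.*

*Proof.* Measure standard deviations in units of $\nu/\sqrt d$. That of $\langle u,\zeta(\theta)\rangle$ is $|u|$. By (4), that of $\langle u,\zeta(\theta)-\zeta(\theta')\rangle$ is at most $|u||\theta-\theta'|$.

For unit $u$, the process $\langle u,\zeta(\theta)\rangle$ thus has increments at most $|u-u'|+|\theta-\theta'|$. Compare it with $\sqrt2(\langle g,u\rangle+\langle g',\theta\rangle)$, where $g'$ is an independent copy of $g$. This bounds its expected supremum by $\sqrt2(1+\rho)\nu$. Concentration adds at most $\nu$, which proves (i).

For (ii), fix $c$ and consider $\langle u,\zeta(\theta)-\zeta(c)\rangle$ on $|\theta-c|\le2\delta$. Its increments are at most $2\delta|u-u'|+|\theta-\theta'|$. Its supremum therefore exceeds $(4\sqrt2+2t)\delta\nu$ with probability at most $e^{-dt^2/2}$. Take a union bound over a $\delta$-net of the ball of radius $\rho$, of size at most $(3\rho/\delta)^d$. ∎

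## B Proof of Theorem 1(a)

In this section, constants may depend on $\nu$ and $\varepsilon$, but not on $d$ or $\mu$. We write $o_P(1)$ for terms that tend to 0 in probability, uniformly in $\mu$, $\alpha$ and $\rho_0$.

Put $R_1=R+1$ and $\lambda=\frac12e^{-R_1^2/6}$. For small $\nu$ we have $\lambda\ge\frac12\nu^{1-\varepsilon}$. Hence, for $\nu_0$ small enough,
$$6R_1\nu\le\lambda/4,\qquad(1-\alpha\lambda)^TR_1\le1/4.\tag{5}$$

**Step 1: a perturbed iteration.** Fix $\tau\in(0,\frac12]$, to be chosen in Step 3. Let $w_k$ be independent standard Gaussian vectors. Set $\tilde\theta_0=\rho_0g/\sqrt d$ and
$$y_k=\zeta(\tilde\theta_k)+\tau\nu w_k/\sqrt d,\qquad\tilde\theta_{k+1}=\tilde\theta_k-\alpha\nabla F(\tilde\theta_k)+\alpha y_k.$$
Define the block matrices
$$G_k=[H(\tilde\theta_i-\tilde\theta_j)]_{i,j<k}+\tau^2I,\qquad L_k=[H(\tilde\theta_k-\tilde\theta_j)]_{j<k},\qquad\Lambda_k=(1+\tau^2)I-L_kG_k^{-1}L_k^\top.$$
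The spectra of $G_k$ and $\Lambda_k$ lie in $[\tau^2,T+1]$.

Each $y_k$ is a noisy linear measurement of $z$, chosen from earlier data. The posterior of $z$ is therefore the same as for fixed measurements, and Gaussian conditioning gives
$$y_k=L_kG_k^{-1}y_{<k}+\nu\Lambda_k^{1/2}g_k/\sqrt d.$$
The innovations $g_0,\dots,g_{T-1}$ are standard Gaussian, independent of each other and of $g$. Thus each $\tilde\theta_k$ is a function of $h=(g,g_0,\dots,g_{T-1})/\sqrt d$.

Call an $\mathbb R^d$-valued function of $h$ *regular* if it is odd and if it and its first two derivatives are bounded by a constant, in operator norm.

The map $\nabla F$ is odd, $H$ is even, and both have two bounded derivatives. On symmetric matrices with spectrum in $[\tau^2,T+1]$, the inverse and the square root have derivatives bounded independently of dimension, by Cauchy's integral formula. By induction, $\tilde\theta_k$ and $y_k$ are odd in $h$ and satisfy the required bounds on $|h|^2\le3(T+1)$. Multiply by a smooth cutoff in $|h|^2$ that equals 1 on $[0,2(T+1)]$ and vanishes beyond $3(T+1)$. Then $\tilde\theta_k$ agrees with a regular function with probability $1-o(1)$.

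**Step 2: contraction.** Apply Lemma 6 at each of the $T$ steps, and Lemma 5(i) with $\rho=R_1$. Also use $|w_k|\le2\sqrt d$. With probability $1-o(1)$, for every $k<T$ with $|\tilde\theta_k|\le R_1$,
$$|\tilde\theta_{k+1}|\le(1-\alpha\lambda)|\tilde\theta_k|+6\alpha R_1\nu.$$
With probability $1-o(1)$ we also have $|\tilde\theta_0|\le R_1$. By (5), the iterates then stay in the ball of radius $R_1$, and $|\tilde\theta_T|\le\frac12$.

**Step 3: removing the perturbation.** With $C$ from Lemma 5(ii), define
$$\delta_0=\tau,\qquad\delta_{k+1}=2\delta_k+C\delta_k\sqrt{\log(3R_1/\delta_k)}+2\tau.$$
Choose $\tau$, independently of $d$, so that $\delta_0,\dots,\delta_T\le\frac12$.

With probability $1-o(1)$ we have $|\theta_0-\tilde\theta_0|\le\tau$, and Lemma 5(ii) holds with $\rho=R_1$ at each scale $\delta_k$. Since $\nabla F$ is 1-Lipschitz, induction gives $|\theta_k-\tilde\theta_k|\le\delta_k$. Hence $|\theta_T|\le1$. ∎

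### B.1 Supporting Lemma

**Lemma 6.** *If $\theta$ is regular and $0<\alpha\le1$, then*
$$|\theta-\alpha\nabla F(\theta)|\le\Big(1-\frac\alpha2e^{-|\theta|^2/6}\Big)|\theta|+o_P(1).$$

*Proof.* Let
$$\Sigma=\mathbb E\,\theta\theta^\top,\qquad\rho^2=\operatorname{tr}\Sigma,\qquad q(\omega)=\omega^\top\Sigma\omega,\qquad A=\int\omega\omega^\top e^{-q/2}d\mu.$$
Then $0\preceq A\preceq I$, and the Poincaré inequality gives $\|\Sigma\|\le C/d$.

Let $\psi$ be another regular function, and put $Y=\langle\omega,\theta\rangle$ and $Y'=\langle\omega,\psi\rangle$. Both are centered, by oddness. As functions of the standard Gaussian vector $\bar g=\sqrt d\,h$, their gradients have norm at most $C|\omega|/\sqrt d$. Their Hessians have norm at most $C|\omega|/d$.

With $\bar g'$ an independent copy of $\bar g$, the Gaussian covariance identity reads
$$\mathbb E[Y'\varphi(Y)]=\mathbb E[\Gamma\varphi'(Y)],\qquad\Gamma=\int_0^1\big\langle\nabla Y(\bar g),\nabla Y'(r\bar g+\sqrt{1-r^2}\,\bar g')\big\rangle\,dr.$$
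Here $\mathbb E\Gamma=\mathbb E[YY']$. By the Poincaré inequality, $\Gamma$ has standard deviation at most $\eta_\omega=C|\omega|^2d^{-3/2}$. So for $0\le t\le1$,
$$\big|\mathbb E[Y'\sin tY]-t\,\mathbb E[YY']\,\mathbb E\cos tY\big|\le\eta_\omega.\tag{6}$$

Taking $Y'=Y$ shows that $\chi(t)=\mathbb E\cos tY$ satisfies $|\chi'+tq\chi|\le\eta_\omega$. Hence $|\chi(1)-e^{-q/2}|\le\eta_\omega$. Insert this in (6) at $t=1$ and integrate over $\mu$. By (4),
$$\big|\mathbb E\langle\psi,\nabla F(\theta)-A\theta\rangle\big|\le\int\eta_\omega\big(1+C|\omega|^2/d\big)\,d\mu=O(d^{-1/2}).$$
The function $\psi=\nabla F(\theta)-A\theta$ is regular. Therefore $\mathbb E|\nabla F(\theta)-A\theta|^2=O(d^{-1/2})$.

We may assume $\rho>0$. For $v\sim\mathcal N(0,\Sigma)$, the curvature bound gives
$$3\int q^2d\mu=\mathbb E\int\langle\omega,v\rangle^4d\mu\le\mathbb E|v|^4=\rho^4+2\operatorname{tr}\Sigma^2\le\rho^2(\rho^2+C/d).$$
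Jensen's inequality for the probability measure $q\,d\mu/\rho^2$ now yields
$$\mathbb E\,\theta^\top A\theta=\int qe^{-q/2}d\mu\ge\rho^2e^{-\rho^2/6-C/d}.$$
Since $(I-\alpha A)^2\preceq I-\alpha A$, the $L^2$ norm of $\theta-\alpha\nabla F(\theta)$ is at most $\rho(1-\frac\alpha2e^{-\rho^2/6})+o(1)$.

Finally, $|\theta|$ and $|\theta-\alpha\nabla F(\theta)|$ have variance $O(1/d)$, again by the Poincaré inequality. Each is therefore within $o_P(1)$ of its $L^2$ norm. ∎

## C Proof of Theorem 1(b)

Here $1\le R^2\le\frac15\log d$. Put
$$\lambda=e^{-R^2/2}\ge d^{-1/10},\qquad\eta=\frac{\lambda}{4R},\qquad r=\lceil d^{2/7}\rceil,\qquad T_0=\Big\lceil\frac{2\log(4R)}{\alpha\lambda}\Big\rceil\le T.$$
Lemmas 7 and 8 attach matrices $A_M$ and $C_1,\dots,C_r$ to each $d\times d$ matrix $M$ with $\|M\|\le R/\sqrt d$.

**Step 1: a tree of Gaussian vectors.** Define a deterministic tree of depth $T_0$ with root $M_0=\rho_0I/\sqrt d$. The children of $M$ are
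$$(I-\alpha A_M)M+\alpha\sum_{j\le r}c_jC_j,\qquad c\in(d^{-1}\mathbb Z)^r,\quad|c|\le\lambda/2.$$
By Lemma 7 and (7), each child has norm at most $(1-\alpha\lambda/2)\|M\|$.

The tree has at most $(T_0+1)(2d+1)^{rT_0}\le\exp(d^{0.4})$ nodes, because $\frac27+\frac1{10}<0.4$. With probability at least $1-e^{-d^{1/3}}$, all of the following therefore hold:

- the bounds (8) at every node;
- $\big||g|/\sqrt d-1\big|\le d^{-1/4}$;
- Lemma 5(i) for $\rho=1$ and for $\rho=3R$.

**Step 2: the iterates follow a branch.** We claim that $\theta_k=M_kg+\delta_k$ for $k\le T_0$, where $M_k$ is a node of depth $k$ and $|\delta_k|\le\eta$. This holds at $k=0$, since $Rd^{-1/4}\le\eta$.

Suppose it holds at $k<T_0$. Let $C_j$ be the matrices attached to $M_k$, and put $c_j^*=\langle C_jg,\delta_k\rangle$. By (7) and duality,
$$|c^*|\le\|M_k\|\,|g|\,\eta\le2R\eta=\lambda/2.$$
Round each coordinate of $c^*$ toward zero to get $c\in(d^{-1}\mathbb Z)^r$, and let $M_{k+1}$ be the corresponding child.

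Since $H$ is 1-Lipschitz, Taylor's formula and (8) give
$$\Big|\nabla F(\theta_k)-A_{M_k}(M_kg+\delta_k)+\sum_jc_j^*C_jg\Big|\le d^{-1/4}+d^{-1/8}\eta+\eta^2/2.$$
By (7), rounding changes the sum by at most $2R\sqrt r/d$. Also $|\theta_k|\le3R$. Hence
$$|\delta_{k+1}|\le(1-\alpha\lambda)\eta+\alpha\Big(d^{-1/4}+d^{-1/8}\eta+\frac{2R\sqrt r}{d}+\frac{\eta^2}2+12R\nu\Big).$$

The first three terms in the bracket are $o(\lambda\eta)$, and the fourth is at most $\lambda\eta/8$. The last is at most $\lambda\eta/2$, because $96R^2e^{R^2}\nu\le96\nu^{3/5}\le1$. So $|\delta_{k+1}|\le\eta$, which proves the claim.

At depth $T_0$ we get $|\theta_{T_0}|\le2R(1-\alpha\lambda/2)^{T_0}+\eta\le1$. ∎

### C.1 Supporting Lemmas

In both lemmas $R\ge1$ and $\|M\|\le R/\sqrt d$. We write $a=M^\top\omega$ and
$$A_M=\mathbb EH(Mg)=\int\omega\omega^\top e^{-|a|^2/2}d\mu.$$

**Lemma 7.** *We have $e^{-R^2/2}I\preceq A_M\preceq I$ and $\mathbb E|\nabla F(Mg)-A_MMg|^2\le R^6/d$.*

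*Proof.* For a unit vector $u$, the measure $\langle\omega,u\rangle^2d\mu$ is a probability measure. By (4), the mean of $|a|^2$ under it is at most $\|M\|_F^2\le R^2$. Jensen's inequality gives the lower bound on $A_M$. The upper bound is immediate.

The function $e(g)=\nabla F(Mg)-A_MMg$ is odd, so it and its second derivative have mean zero. Its first derivative has mean zero by the definition of $A_M$. Three applications of the Poincaré inequality, followed by (4), give
$$\mathbb E|e|^2\le\mathbb E\|\nabla^3e\|_F^2\le\iint|\langle\omega,\omega'\rangle|\,|\langle MM^\top\omega,\omega'\rangle|^3\,d\mu\,d\mu\le\int|\omega|\,|MM^\top\omega|^3d\mu\le\frac{R^6}d.\qquad∎$$

**Lemma 8.** *Let $d$ be large, $R^2\le\log d$ and $r=\lceil d^{2/7}\rceil$. There are $d\times d$ matrices $C_1,\dots,C_r$, depending only on $M$ and $\mu$, such that*
$$\Big\|\sum_jc_jC_j\Big\|\le|c|\,\|M\|\quad\text{for all }c\in\mathbb R^r,\tag{7}$$
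*and such that, with probability at least $1-\exp(-d^{0.45})$,*
$$|\nabla F(Mg)-A_MMg|\le d^{-1/4},\qquad\Big\|H(Mg)-A_M+\sum_j(C_jg)(C_jg)^\top\Big\|\le d^{-1/8}.\tag{8}$$

*Proof.* The first quantity in (8) is $2R/\sqrt d$-Lipschitz in $g$. By Lemma 7 and concentration, it exceeds $d^{-1/4}$ with probability at most $\exp(-\sqrt d/(32R^2))$. We turn to the Hessian.

*Truncation.* Let $\mu'$ be the restriction of $\mu$ to $|\omega|\le d^{4/7}$. For unit $u$, (4) gives
$$\int_{|\omega|>d^{4/7}}\langle\omega,u\rangle^2d\mu\le d^{-8/7}\int\langle\omega,u\rangle^2|\omega|^2d\mu\le d^{-1/7}.$$
Replacing $\mu$ by $\mu'$ therefore changes $H(Mg)-A_M$ by at most $2d^{-1/7}$ in norm.

*Moment operators.* Define $U_j:L^2(\mu')\to(\mathbb R^d)^{\otimes(j+1)}$ by $U_jf=\int f\,\omega\otimes a^{\otimes j}\,d\mu'$. The operator $U_j^*U_j$ has kernel $\langle\omega,\omega'\rangle\langle MM^\top\omega,\omega'\rangle^j$. By (4), $\|U_1^*U_1\|_{\rm HS}\le R^2$. For $j=2,3$, the Schur test and (4) give $\|U_j\|^2\le d^{4(j+1)/7}(R^2/d)^j$. Thus
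$$\|U_0\|\le1,\qquad\|U_1\|\le R,\qquad\|U_2\|\le R^2d^{-1/7},\qquad\|U_3\|\le R^3d^{-1/7}.\tag{9}$$

*The matrices $C_j$.* Let $w=e^{-|a|^2/4}$. Let $f_1,f_2,\dots$ be an orthonormal basis of right singular vectors of the map $f\mapsto U_1(wf)$, in decreasing order of singular value. Put
$$C_j=\int wf_j\,\omega a^\top d\mu',$$
and pad the list with zeros if necessary. Cauchy–Schwarz and (4) give (7).

The $C_j$ are orthogonal in the Frobenius inner product, and $\sum_j\|C_j\|_F^4\le R^4$. So $\|C_j\|_F\le R$ for all $j$, and $\|C_j\|_F^2\le R^2d^{-1/7}$ for $j>r$. By Parseval's identity,
$$\int\omega_ua_p\,\omega_va_q\,w^2\,d\mu'=\sum_{j\ge1}(C_j)_{up}(C_j)_{vq}.\tag{10}$$
It remains to bound
$$X(g)=\int\omega\omega^\top\big(\cos\langle a,g\rangle-w^2\big)\,d\mu'+\sum_{j\le r}(C_jg)(C_jg)^\top.$$

*Expected norm.* Let $Y(g)$ be a smooth $n_1\times n_2$ matrix function whose derivatives grow at most polynomially. The Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that $\mathbb E\|Y-\mathbb EY\|\le\frac\pi2\mathbb E\|\sum_pg_p'\partial_pY(g)\|$, with $g'$ an independent copy of $g$. Combined with the bound for Gaussian matrix series (Tropp, 2015, Theorem 4.1.1), it gives
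$$\mathbb E\|Y\|\le\|\mathbb EY\|+C\sqrt{\log(n_1+n_2)}\;\mathbb E\Big(\big\|[\partial_1Y\cdots\partial_dY]\big\|+\big\|[\partial_1Y^\top\cdots\partial_dY^\top]\big\|\Big).$$

We apply this three times, starting from $X=(X_{uv})$. Such iteration follows Haagerup & Pisier (1993) and Adamczak & Wolff (2015). Each derivative index is appended to either the row index $u$ or the column index $v$. The resulting terms are as follows.

- *Order 0.* We have $\|\mathbb EX\|=\|\sum_{j\le r}C_jC_j^\top\|\le rR^2/d$.
- *Order 1.* The mean vanishes, because $X$ is even.
- *Order 2.* The mean is
$$\mathbb E\,\partial_p\partial_qX_{uv}=-\int\omega_u\omega_va_pa_qw^2d\mu'+\sum_{j\le r}\big[(C_j)_{up}(C_j)_{vq}+(C_j)_{uq}(C_j)_{vp}\big].$$
  First take rows $(u,p)$ and columns $(v,q)$. By (10), the integral and the first products combine to a matrix of norm $\|C_{r+1}\|_F^2\le R^2d^{-1/7}$. Each remaining product is $C_j\otimes C_j^\top$ with its columns permuted, so these contribute at most $rR^2/d$. The case of rows $(u,q)$ is symmetric.

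  Now put $p$ and $q$ on the same side. The norm is then at most
$$\|U_0\|\|U_2\|+2\sum_{j\le r}\|C_j\|\,\|C_j\|_F\le R^2d^{-1/7}+2rR^2/\sqrt d.$$
- *Order 3.* The quadratic part of $X$ drops out. Each matrix has the form $U_i\operatorname{diag}(\sin\langle a,g\rangle)U_{3-i}^*$. By (9), its norm is at most $R^3d^{-1/7}$ for every $g$.

Altogether, $\mathbb E\|X\|\le Cd^{-1/7}\log^3d$.

*Concentration.* By (7), $\|X\|$ is $5R^2/\sqrt d$-Lipschitz on the ball $|g|\le2\sqrt d$. Compose it with the projection onto that ball. The result is globally Lipschitz and, by Markov's inequality, has median $O(d^{-1/7}\log^3d)$. Hence
$$\mathbb P\big(\|X\|>\tfrac12d^{-1/8}\big)\le\exp(-cd^{3/4}/R^4)+e^{-d/2}.$$
Adding the truncation error proves (8). ∎

## D Proof of Theorem 2

**Construction.** For an orthogonal matrix $O$, let
$$\psi_O(t)=\frac1d\sum_{i=1}^d\cos\big(\sqrt d\,\langle Oe_i,t\rangle\big).$$
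Its frequency measure has second moment matrix $I$. Its fourth moment in a direction $u$ is $d\|O^\top u\|_4^4$.

Take $O_1,\dots,O_N$ from Lemma 9, let $b=\sqrt5/\kappa\le1$, and define $s$ by
$$\langle s(\xi),s(\xi')\rangle=1-b^2+b^2\psi\Big(\frac{\xi-\xi'}b\Big),\qquad\psi=\frac1d\psi_I+\Big(1-\frac1d\Big)\frac1N\sum_{l=1}^N\psi_{O_l}.$$
This family is stationary, with $D=2d(N+1)+1$. Its squared curvature is at most $(1+4)/b^2=\kappa^2$.

**Smoothing.** Every nonzero frequency has length $\sqrt d/b$. Convolution with a radial kernel therefore multiplies $\nabla s$ by the kernel's Fourier transform at that length. For the kernels allowed in the theorem, this number lies in $[0,1]$. It thus suffices to treat unsmoothed steps of size $\alpha_k\in[0,d/2]$.

**Trapping.** Let $t^k=(\xi^k-\xi_\natural)/b$. Then
$$t^{k+1}=t^k+\alpha_k\big(\nabla\psi(t^k)+b^{-1}\nabla s(\xi^k)^\top z\big),$$
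and the noise term has norm at most $d^{-2}$. For large $d$, the ball of radius $2\pi$ about $t^0$ lies in the region $2\sqrt{\log d}\le|t|\le d\kappa$.

While $t^k$ is in this ball, Lemma 9 shows that each rescaled coordinate $y^k=\sqrt d\,t_i^k$ satisfies
$$y^{k+1}=y^k-\frac{\alpha_k}d\big(\sin y^k+\epsilon_k\big),\qquad|\epsilon_k|\le\tfrac12.$$
Each such step has length at most $\frac34$.

Within distance $\frac34$ of $\frac\pi2+2\pi\mathbb Z$ we have $\sin y>\frac12$. So $y^k$ cannot cross a point of that set upward. Likewise, it cannot cross a point of $-\frac\pi2+2\pi\mathbb Z$ downward. By induction, $|y^k-y^0|\le2\pi$ in every coordinate, and hence $|t^k-t^0|\le2\pi$, for all $k$. Finally, $2\pi b<15/\kappa$. ∎

### D.1 Supporting Lemma

**Lemma 9.** *For large $d$, there are $N=O(d^4\log(d\kappa))$ orthogonal matrices $O_l$ such that*
$$\frac1N\sum_ld\,\|O_l^\top u\|_4^4\le4\quad\text{for }|u|=1,$$
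$$\Big\|\frac1N\sum_l\nabla\psi_{O_l}(t)\Big\|_\infty\le\tfrac14d^{-3/2}\quad\text{for }2\sqrt{\log d}\le|t|\le d\kappa.$$

*Proof.* Draw the $O_l$ independently from Haar measure. Then $\mathbb E\,d\|O^\top u\|_4^4=3d/(d+2)$. The Fourier transform of the uniform measure on the sphere gives
$$\mathbb E\nabla\psi_O(t)=-t\,\Omega(\sqrt d\,|t|),\qquad\Omega(y)=\Gamma(\tfrac d2+1)(2/y)^{d/2}J_{d/2}(y).$$

We use four classical facts (Watson, 1944, Chapters 13 and 15). With $j_n$ the positive zeros of the Bessel function $J_{d/2}$,
$$\Omega(y)=\prod_n(1-y^2/j_n^2),\qquad\sum_nj_n^{-2}=\frac1{2d+4},\qquad j_1>\frac d2,\qquad|J_{d/2}|\le1.$$
The first three give $0\le\Omega(y)\le e^{-y^2/(2d+4)}$ for $0\le y\le d/2$. The last, with Stirling's formula, gives $y|\Omega(y)|=O(d^{3/2}(2/e)^{d/2})$ for $y\ge d/2$. So $|\mathbb E\nabla\psi_O(t)|=o(d^{-3/2})$, uniformly for $|t|\ge2\sqrt{\log d}$.

Each $\nabla\psi_O$ is bounded by 1 and is 1-Lipschitz. On the unit sphere, each $d\|O^\top u\|_4^4$ is bounded by $d$ and is $4d$-Lipschitz. Take $d^{-2}$-nets of the sphere and of the ball of radius $d\kappa$, each of size at most $(3d^3\kappa)^d$.

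Apply Hoeffding's inequality on these nets. Allow a deviation of $\frac12$ for the first average and of $\frac18d^{-3/2}$ for each coordinate of the second. For $N=\lceil Cd^4\log(d\kappa)\rceil$ with $C$ large, the total failure probability is below 1. The Lipschitz bounds extend both estimates from the nets. ∎

## E Proof of Theorem 3

**Construction.** Let $b=\sqrt3/\kappa\le1$. Let $\omega$ have independent coordinates, each equal to $(b\sqrt N)^{-1}$ times a sum of $N$ independent signs. Let $\phi(\xi)$ be unit vectors with $\langle\phi(\xi),\phi(\xi')\rangle=\mathbb E\cos\langle\omega,\xi-\xi'\rangle$. Choose $N$ so large that
$$\big|\langle\phi(\xi),\phi(\xi')\rangle-e^{-|\xi-\xi'|^2/(2b^2)}\big|\le e^{-d}\qquad\text{for }\xi,\xi'\in[0,1]^d.\tag{11}$$

Set $s=(\sqrt{1-b^2},\,b\phi)$. This family is stationary. Its squared curvature is at most $b^2\cdot3b^{-4}=\kappa^2$. The first coordinate of $x$ carries no information, so we may assume $x=b\phi(\xi_\natural)+z$. Note that $b^2/\sigma^2=3d/\nu^2$.

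**Step 1: success requires signal energy.** Fix the random seed of the procedure. Project $\hat\xi$ onto the cube, which cannot increase its error, and append $\phi(\hat\xi)$ as a final filter. By Gram–Schmidt we may assume that the $m\le d^p+1$ filters $v_i$ are orthonormal, adding pure-noise coordinates to $x$ if necessary. Define
$$Y_i=\frac{\langle v_i,x\rangle}\sigma,\qquad a_i(\xi)=\frac{b\langle v_i,\phi(\xi)\rangle}\sigma,\qquad\mathcal E_i(\xi)=\sum_{l\le i}\langle v_l,\phi(\xi)\rangle^2.$$
Both $a_i$ and $\mathcal E_i$ are determined by $\xi$ and $Y_1,\dots,Y_{i-1}$.

Let $\mathbb P_\xi$ be the law when $\xi_\natural=\xi$. Under it, $Y_i$ is conditionally $\mathcal N(a_i,1)$. Let $\mathbb P_\varnothing$ be the law when $x=z$. Under it, the $Y_i$ are independent standard Gaussians.

Fix a small $\gamma\in(0,1)$, and put
$$\epsilon_j=\tfrac13\gamma\nu^216^{-j},\qquad G_j=\{\mathcal E_m(\xi)\ge\epsilon_j\},\qquad J=\lceil\tfrac12\log_2(dm)\rceil.$$
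If $|\hat\xi-\xi|\le1/\kappa$, then (11) gives $\mathcal E_m(\xi)\ge(e^{-1/6}-e^{-d})^2\ge\epsilon_0$. So it suffices to bound $\int\mathbb P_\xi(G_0)\,d\xi$.

For $j\le J$, the threshold $\epsilon_j$ is at least a fixed negative power of $d$. Apply Lemma 10, with a larger exponent in place of $p$. For every outcome of the $Y_i$, the set of $\xi$ satisfying $G_j$ has volume at most
$$V_j=e^{o(d)}\,V\Big(b\sqrt{(1+\gamma)\log(1/\epsilon_j)+C}\Big).\tag{12}$$

**Step 2: change of measure.** We stop the likelihood ratio just before the energy reaches $\epsilon_0$, in the spirit of the truncation used by Simchowitz et al. (2018). We then split it by energy level:
$$Z_j=\sum_ia_iY_i\,\mathbf 1\{\epsilon_{j+1}\le\mathcal E_i<\epsilon_j\}\quad(0\le j<J),\qquad Z_J=\sum_ia_iY_i\,\mathbf 1\{\mathcal E_i<\epsilon_J\}.$$
The squared coefficients of $Z_j$ sum to at most $\gamma d\,16^{-j}$.

Whether $i$ is the first index with $\mathcal E_i\ge\epsilon_0$ is determined by $Y_{<i}$. On that event, the likelihood ratio of $Y_{<i}$ is at most $\exp(\sum_jZ_j)$. Let $Q$ be the product of $\mathbb P_\varnothing$ and Lebesgue measure on the cube. Then
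$$\int\mathbb P_\xi(G_0)\,d\xi\le\int\mathbf 1_{G_0}\prod_{j=0}^Je^{Z_j}\,dQ.$$
We apply Hölder's inequality with exponents $q_j=2^{j+1}$ for $j<J$ and $q_J=2^J$.

For $j<J$, use $G_0\subset G_{j+1}$ and condition at the first index with $\mathcal E_i\ge\epsilon_{j+1}$. This index is known before any term of $Z_j$ is drawn. The Gaussian exponential martingale then gives
$$\int\mathbf 1_{G_0}e^{q_jZ_j}\,dQ\le V_{j+1}\exp\big(\tfrac12q_j^2\gamma d\,16^{-j}\big).$$

For the last factor, Cauchy–Schwarz gives $q_JZ_J\le|Y|/\sqrt m$, which does not depend on $\xi$. Hence
$$\int\mathbf 1_{G_0}e^{q_JZ_J}\,dQ\le V_0\,\mathbb E_\varnothing e^{|Y|/\sqrt m}\le e^{3/2}V_0.$$

Combining these bounds,
$$\int\mathbb P_\xi(G_0)\,d\xi\le e^{3/2+2\gamma d}\,V_0^{2^{-J}}\prod_{j=1}^JV_j^{2^{-j}}\le e^{3/2+2\gamma d}\,V_2.$$
The last step holds because $\log V_j$ is increasing and concave in $j$, and $\sum_jj2^{-j}\le2$.

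By (12), the right side is the volume of a ball of radius
$$e^{2\gamma+o(1)}\,\kappa^{-1}\sqrt{6(1+\gamma)\log(1/\nu)+C'},$$
where $C'$ depends only on $p$ and $\gamma$. Choose $\gamma$ small, then $\nu_0$ small and $d_0$ large. ∎

### E.1 Supporting Lemma

**Lemma 10.** *Fix $p\ge1$ and $\gamma>0$. Let $W$ be a subspace of dimension at most $d^p$, and let $0\le\ell\le p\log d$. Then the set $E=\{\xi\in[0,1]^d:|P_W\phi(\xi)|^2\ge e^{-\ell}\}$ satisfies*
$$\operatorname{vol}(E)\le e^{o(d)}\,V\Big(b\sqrt{(1+\gamma)\ell+C}\Big)$$
*for large $d$. The constant $C$, the $o(d)$ term and the threshold on $d$ depend only on $p$ and $\gamma$.*

*Proof.* Rescale so that $b=1$, and assume $\operatorname{vol}(E)>0$.

Let $\pi$ be a probability measure on $E$, and let $\mathcal K$ be the operator on $L^2(\pi)$ with kernel $\langle\phi(\xi),\phi(\xi')\rangle$. It has the same nonzero eigenvalues as $\int\phi\phi^\top d\pi$. Its top $\dim W$ eigenvalues therefore sum to at least $e^{-\ell}$. So whenever $\mathcal K=\mathcal K_1+\mathcal K_2$ with $\mathcal K_1\succeq0$,
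$$e^{-\ell}\le\operatorname{tr}\mathcal K_1+d^{p/2}\|\mathcal K_2\|_{\rm HS}.\tag{13}$$

*A coarse cover.* Let $r_0^2=4p\log d$. Take $\pi$ uniform on $n$ points of $E$ at mutual distance at least $r_0$, and take $\mathcal K_1=0$. Then (11) and (13) give $d^{-3p}\le1/n+4d^{-4p}$. So $n\le2d^{3p}$, and $E$ is covered by at most $2d^{3p}$ balls of radius $r_0$.

*An extremal ball.* The next step adapts the recentering idea of Andoni & Razenshteyn (2015). Choose a ball $B(c,\rho)$ that maximizes
$$\Phi=\operatorname{vol}\big(E\cap B(c,\rho)\big)\,e^{-\sqrt d\,\rho^2}.$$
A maximizer exists because $E$ is compact. The coarse cover gives
$$\operatorname{vol}(E)\le2d^{3p}e^{\sqrt d\,r_0^2}\,\Phi\le e^{o(d)}V(\rho).$$
Since $\Phi\le\operatorname{vol}(E)e^{-\sqrt d\rho^2}$, it also gives $\rho^2\le r_0^2+1$. It remains to show that $\rho^2\le(1+\gamma)\ell+C$. We may assume $\rho\ge1$.

Move the origin to $c$, and let $\pi$ be uniform on $E\cap B(0,\rho)$. For a unit vector $u$ and $0\le t\le\rho$, the cap $\{\langle\xi,u\rangle\ge t\}$ of this ball lies in $B(tu,\sqrt{\rho^2-t^2})$. Maximality of $\Phi$ therefore implies
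$$\pi\big(\langle\xi,u\rangle\ge t\big)\le e^{-\sqrt d\,t^2},\qquad\pi\big(|\xi|^2\le\rho^2-1\big)\le e^{-\sqrt d}.$$
In particular, independent samples $\xi,\xi'$ from $\pi$ satisfy $|\langle\xi,\xi'\rangle|\le d^{-1/8}$, except with probability $2\exp(-d^{1/4}/\rho^2)$. This probability is smaller than any fixed power of $1/d$.

*Splitting the kernel.* Let $L=\lceil16p\rceil$, and let $\mathcal K_1$ have the positive semidefinite kernel
$$e^{-(|\xi|^2+|\xi'|^2)/2}\sum_{j<L}\frac{\langle\xi,\xi'\rangle^j}{j!}.$$
By (11), the kernel of $\mathcal K_2=\mathcal K-\mathcal K_1$ has absolute value at most $\min(1,|\langle\xi,\xi'\rangle|^L)+e^{-d}$. Hence $\|\mathcal K_2\|_{\rm HS}\le2d^{-2p}$. Also,
$$\operatorname{tr}\mathcal K_1\le e^{-\sqrt d}+e^{1-\rho^2}(1+\rho^2)^L.$$
Since $e^{-\ell}\ge d^{-p}$, inequality (13) gives $\frac12e^{-\ell}\le e^{1-\rho^2}(1+\rho^2)^L$ for large $d$. Therefore $\rho^2\le(1+\gamma)\ell+C$. ∎

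## F Proof of Proposition 4

Use the normalization of Section A, with $R=(1-\varepsilon)\sqrt{6\log(1/\nu)}$. Let $M=RI/\sqrt d$, let $A=A_M$ as in Section C.1, and let $n=\lceil2/\varepsilon\rceil$. For small $\nu_0$ we have $R\ge1$ and $d\ge\nu^{-2}\ge n$.

Let $W$ be any $n$-dimensional subspace of $\mathbb R^d$. Averaging the curvature bound over the unit spheres of $W$ and of $\mathbb R^d$ gives
$$\int|P_W\omega|^4d\mu\le\frac{n(n+2)}3,\qquad\int|\omega|^4d\mu\le\frac{d(d+2)}3.$$
Apply Jensen's inequality for the probability measure $|P_W\omega|^2d\mu/n$, and then Cauchy–Schwarz:
$$\frac1n\operatorname{tr}(P_WA)\ge\exp\Big(-\frac{R^2}{2dn}\int|P_W\omega|^2|\omega|^2d\mu\Big)\ge e^{-(1+\varepsilon)R^2/6}\ge\nu^{1-\varepsilon}.$$
Hence fewer than $n$ eigenvalues of $A$ lie below $\nu^{1-\varepsilon}$. Let $P$ vanish on their eigenvectors and invert $A$ on the orthogonal complement.

Couple the initial point as $\theta_0=RU^{1/d}g/|g|$, with $U$ uniform on $[0,1]$. Then $\mathbb E|\theta_0-Mg|\le2R/\sqrt d$. We also have
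$$\mathbb E|\zeta(\theta_0)|\le\nu,\qquad\mathbb E|(I-PA)Mg|\le R\sqrt{n/d}.$$
The new point is $\theta_1=\theta_0-P\nabla F(\theta_0)+P\zeta(\theta_0)$. By Lemma 7 and $d^{-1/2}\le\nu$,
$$\mathbb E|\theta_1|\le R\sqrt{\frac nd}+\nu^{\varepsilon-1}\Big(\frac{R^3+4R}{\sqrt d}+\nu\Big)\le(\sqrt n+6)R^3\nu^\varepsilon.$$
This is at most $\varepsilon$ for small $\nu_0$. Markov's inequality completes the proof. ∎
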